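# How Much Can More Cooperation Hurt? A Sharp Excess Risk Bound for Diffusion Adaptation with Application to Ensemble Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether diffusion learners whose risks share a minimizer can be harmed by additional links. For the square loss and positive semi-definite combination matrices, we prove that adding or strengthening any set of links multiplies the steady-state excess risk by at most $1/(1-\tau^4)$. Here $\tau=(\sigma_{\max}-\sigma_{\min})/(\sigma_{\max}+\sigma_{\min})$ measures the spread of the noise levels. The bound holds for every stable step-size, every network size and arbitrarily different feature distributions, and the constant cannot be improved. Links therefore never hurt when the noise levels agree, and they cost at most $1.25\%$ when the noise variances differ by a factor of four. When the nodes learn weights for binary experts, we show that links never hurt with two experts, while no data-independent bound exists with three.

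## 1 Introduction

The designer of a learning network must decide which agents should exchange estimates. If the agents have different goals, an extra link can clearly do harm. If they all seek the same parameter, one expects every link to help. We determine exactly how far this expectation can fail.

In [1], a common minimizer is assumed in order to make cooperation worthwhile, and the diffusion strategy of [2] is used to learn the weights of an ensemble of experts. The excess risk bound stated there is the same for all topologies. In [3], diffusion is shown to improve on non-cooperative learning for agents with identical risks. In [4], the steady-state errors of several strategies are ordered for agents with identical feature covariances. Both comparisons rest on small step-size approximations.

The expansions in [5, 6] allow different agents. However, their leading term is the same for all connected, aperiodic symmetric networks, so it cannot rank them. In [7], exact rates are obtained for identical isotropic quadratics, and in [8], upper bounds are derived from the full spectrum of the combination matrix. A smaller upper bound does not imply a smaller error on a given problem. In [9], performance is shown to deteriorate when more *agents* receive data, which is a different effect from adding links.

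Monotonicity under added links is classical elsewhere. Examples are Rayleigh's law for resistor networks [10], Peskun's ordering of reversible Markov chains [11], and the coherence of noisy averaging networks [12]. Its failure in road networks is Braess's paradox [13].

In this work, we show that diffusion learning exhibits both behaviors and that one number governs the passage between them. We compare the actual excess risks of two networks on the same problem, without a small step-size approximation and without assuming that the agents are alike. To our knowledge, neither the monotonicity at equal noise levels nor the worst-case ratio was known for such agents. The proof starts from a resolvent comparison in the spirit of [11] and a splitting of the kind used for Kantorovich's inequality [14]. The sharp constant comes from running both networks on the same data and examining linear combinations of their errors.

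Sections 2 and 3 set up the question and the algorithm. Section 4 proves the bound and its sharpness, and extends it to non-quadratic risks. Section 5 treats ensembles. Random quantities are set in **boldface**, and $X\le Y$ means that $Y-X$ is positive semi-definite.

## 2 Problem Formulation

There are $N$ learners. At time $i$, learner $k$ observes a feature vector $\boldsymbol h_{k,i}\in\mathbb R^M$ and a scalar $\boldsymbol y_k(i)$. The network's data are i.i.d. over time and have finite fourth moments. They may be dependent across nodes. The risk at node $k$ is

$$J_k(w)\triangleq\mathbb E\,(\boldsymbol y_k(i)-\boldsymbol h_{k,i}^{\mathsf T}w)^2,\qquad H_k\triangleq\mathbb E\,\boldsymbol h_{k,i}\boldsymbol h_{k,i}^{\mathsf T}>0 \tag{1}$$

As in [1], all risks are minimized at the same $w^o$. We do not assume a linear model for the data. The estimates $\boldsymbol w_{k,i}$ are judged by the network excess risk of [1]:

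$$\boldsymbol{ER}(i)\triangleq\frac1N\sum_{k=1}^N\big[J_k(\boldsymbol w_{k,i})-J_k(w^o)\big] \tag{2}$$

A network is described by a *combination matrix* $A=[a_{\ell k}]$, which we take to be symmetric with non-negative entries and unit row sums. We write $\mathcal E(A)\triangleq\lim_{i\to\infty}\mathbb E\,\boldsymbol{ER}(i)$ for its steady-state excess risk.

To add or strengthen the link between $k$ and $\ell$ is to raise $a_{\ell k}=a_{k\ell}$ by some $c>0$ and lower $a_{kk}$ and $a_{\ell\ell}$ by $c$. This subtracts $c(e_k-e_\ell)(e_k-e_\ell)^{\mathsf T}$ from $A$, where $e_k$ is the $k$-th basis vector. We therefore say that $A_2$ is *better connected* than $A_1$ when

$$0\le A_2\le A_1 \tag{3}$$

The left inequality holds, for example, if all self-weights are at least $1/2$. Condition (3) covers any number of link additions, and also repeated aggregation, $A_2=A_1^m$. It need not cover a new link under the Metropolis rule, which also lowers other weights.

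Our question is how large $\mathcal E(A_2)/\mathcal E(A_1)$ can be under (3).

## 3 Diffusion over Two Networks

We use the strategy of [1, 2] with the square loss.

**Algorithm 1 (Diffusion Adaptation).** Fix a step-size $\mu>0$ and deterministic initial estimates. For $i\ge1$, node $k$ computes

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}+\mu\,\boldsymbol h_{k,i}\big(\boldsymbol y_k(i)-\boldsymbol h_{k,i}^{\mathsf T}\boldsymbol w_{k,i-1}\big)\qquad\text{[Adaptation]} \tag{4}$$

$$\boldsymbol w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\boldsymbol\psi_{\ell,i}\qquad\text{[Aggregation]} \tag{5}$$

We run Alg. 1 with $A_1$ and with $A_2$ on the same data. For $p\in\{1,2\}$, let $\boldsymbol x_i^{(p)}\triangleq\mathrm{col}\{\boldsymbol w_{k,i}-w^o\}$ be the error of network $p$, and let $\bar A_p\triangleq A_p\otimes I_M$. Then

$$\boldsymbol x_i^{(p)}=\bar A_p\big(\boldsymbol B_i\boldsymbol x_{i-1}^{(p)}+\mu\boldsymbol s_i\big) \tag{6}$$

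where

$$\boldsymbol B_i\triangleq I-\mu\,\mathrm{diag}\{\boldsymbol h_{k,i}\boldsymbol h_{k,i}^{\mathsf T}\},\qquad \boldsymbol s_i\triangleq\mathrm{col}\{\boldsymbol h_{k,i}(\boldsymbol y_k(i)-\boldsymbol h_{k,i}^{\mathsf T}w^o)\}$$

The common minimizer gives $\mathbb E\,\boldsymbol s_i=0$. We set $H\triangleq\mathrm{diag}\{H_k\}$ and $R\triangleq\mathbb E\,\boldsymbol s_i\boldsymbol s_i^{\mathsf T}$, and denote the diagonal blocks of $R$ by $R_k$. For either network, $\boldsymbol{ER}(i)=\boldsymbol x_i^{\mathsf T}H\boldsymbol x_i/N$.

Second moments are propagated by two kinds of operators on real $NM\times NM$ matrices:

$$\mathcal F(X)\triangleq\mathbb E\,\boldsymbol B_iX\boldsymbol B_i,\qquad\mathcal K_{pq}(X)\triangleq\bar A_pX\bar A_q \tag{7}$$

These are self-adjoint for the inner product $\langle X,Y\rangle=\mathrm{Tr}(X^{\mathsf T}Y)$. Norms of operators and inequalities between operators refer to this inner product. We denote the spectral radius by $\rho(\cdot)$.

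## 4 Excess Risk Analysis

We need one assumption on the step-size and one on the noise.

**Assumption 1.** *The first network is mean-square stable, that is, $\rho(\mathcal K_{11}\mathcal F)<1$.* □

By Cauchy–Schwarz,

$$|\langle Y,\mathcal FX\rangle|=|\mathbb E\langle\boldsymbol B_iY,X\boldsymbol B_i\rangle|\le\|\mathbb E\boldsymbol B_i^2\|\,\|X\|_F\|Y\|_F$$

Hence $\|\mathcal F\|\le\|\mathbb E\boldsymbol B_i^2\|<1$, and Assumption 1 holds for every combination matrix, whenever

$$\mu\,\mathbb E\big\{\|\boldsymbol h_{k,i}\|^2\boldsymbol h_{k,i}\boldsymbol h_{k,i}^{\mathsf T}\big\}<2H_k\quad\text{for all }k \tag{8}$$

**Assumption 2.** *There are constants $0<\sigma_{\min}\le\sigma_{\max}$ such that*

$$\sigma_{\min}^2H\le R\le\sigma_{\max}^2H \tag{9}$$

*We define $\tau\triangleq(\sigma_{\max}-\sigma_{\min})/(\sigma_{\max}+\sigma_{\min})$.* □

Such constants exist whenever $R>0$, and the upper inequality is a standard noise condition [15]. If the nodes are independent and follow a linear model with independent additive noise of variance $\sigma_k^2$, then $R_k=\sigma_k^2H_k$. In that case $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme noise levels, and $\tau$ does not depend on the features.

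The next two theorems answer our question.

**Theorem 1 (Price of Cooperation).** *Let Assumptions 1 and 2 hold. If $0\le A_2\le A_1$, then the second network is mean-square stable and*

$$\mathcal E(A_2)\le\frac{1}{1-\tau^4}\,\mathcal E(A_1) \tag{10}$$

*If only $-A_1\le A_2\le A_1$, then the second network is still mean-square stable and*

$$\mathcal E(A_2)\le\frac{1+\tau^2}{1-\tau^2}\,\mathcal E(A_1) \tag{11}$$

**Theorem 2 (Sharpness).** *For every $\tau\in(0,1)$ and $\mu>0$, neither constant in Theorem 1 can be reduced. This remains true when $M=1$, the nodes have independent data, both networks are connected, and $A_2$ arises from $A_1$ by strengthening links.*

For $\sigma_{\max}^2/\sigma_{\min}^2=1$, $4$, $9$ and $100$, the constant in (10) is $1$, $81/80$, $16/15$ and about $1.81$.

We first prove two lemmas.

**Lemma 1.** *Let $\mathcal K\ge0$ satisfy $\rho(\mathcal K\mathcal F)<1$. For every self-adjoint $\mathcal L$ with $-\mathcal K\le\mathcal L\le\mathcal K$, we have $\rho(\mathcal L\mathcal F)\le\rho(\mathcal K\mathcal F)$. On this interval, the operator*

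$$\mathcal G(\mathcal L)\triangleq(I-\mathcal L\mathcal F)^{-1}\mathcal L=\sum_{j\ge0}(\mathcal L\mathcal F)^j\mathcal L \tag{12}$$

*is self-adjoint and non-decreasing in $\mathcal L$.*

*Proof.* We can write $\mathcal L=\mathcal K^{1/2}\mathcal C\mathcal K^{1/2}$ with $\|\mathcal C\|\le1$. Therefore

$$\rho(\mathcal L\mathcal F)=\rho(\mathcal C\mathcal K^{1/2}\mathcal F\mathcal K^{1/2})\le\|\mathcal K^{1/2}\mathcal F\mathcal K^{1/2}\|=\rho(\mathcal K\mathcal F)$$

Each term of the series in (12) is self-adjoint. The derivative of $\mathcal G$ in a direction $\Delta\ge0$ is

$$(I-\mathcal L\mathcal F)^{-1}\Delta\,(I-\mathcal F\mathcal L)^{-1}$$

which is positive semi-definite because the outer factors are adjoint to each other. Integrating along a segment gives monotonicity. □

Now suppose $-A_1\le A_2\le A_1$. The operator $X\mapsto PXQ$ is positive semi-definite whenever $P,Q\ge0$. Write $\bar A_1=P+Q$ and $\bar A_2=P-Q$ with $P,Q\ge0$. Expanding shows that

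$$-\mathcal K_{11}\le\mathcal K_{pq}\le\mathcal K_{11}\quad\text{for all }p,q$$

Under Assumption 1, Lemma 1 then proves the stability claims of Theorem 1 and allows us to define $\mathcal G_{pq}\triangleq\mathcal G(\mathcal K_{pq})$.

We call an operator *covariance-preserving* if it maps positive semi-definite matrices to positive semi-definite matrices.

**Lemma 2.** *Let Assumption 1 hold and $-A_1\le A_2\le A_1$. Then*

$$\mathcal E(A_p)=\frac{\mu^2}{N}\langle H,\mathcal G_{pp}R\rangle \tag{13}$$

*Moreover, $\sum_{p,q}c_pc_q\mathcal G_{pq}$ is covariance-preserving for all real $c_1,c_2$.*

*Proof.* The mean of $\boldsymbol x_i^{(p)}$ is unchanged if $\boldsymbol s_i$ is deleted from (6). The resulting recursion has second moment $(\mathcal K_{pp}\mathcal F)^i(x_0x_0^{\mathsf T})\to0$. Hence $\mathbb E\,\boldsymbol x_i^{(p)}\to0$.

Let $X_i\triangleq\mathbb E\,\boldsymbol x_i^{(p)}\boldsymbol x_i^{(q)\mathsf T}$. Since $(\boldsymbol B_i,\boldsymbol s_i)$ is independent of the past,

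$$X_i=\mathcal K_{pq}\big(\mathcal FX_{i-1}+\mu^2R\big)+o(1)$$

where $o(1)$ collects the cross terms, which are linear in the two means. Thus $X_i\to\mu^2\mathcal G_{pq}R$, and (13) follows.

Given $P\ge0$, repeat this argument with $\boldsymbol s_i$ replaced by i.i.d. zero-mean Gaussian vectors of covariance $P$, independent of the data. Then $\mu^2\sum_{p,q}c_pc_q\mathcal G_{pq}P$ is the limiting second moment of $c_1\boldsymbol x_i^{(1)}+c_2\boldsymbol x_i^{(2)}$, so it is positive semi-definite. □

*Proof of Theorem 1.* Put $\theta\triangleq\tau^2$ and

$$\bar R\triangleq\frac{R}{\sigma_{\min}\sigma_{\max}},\qquad S\triangleq\frac{H+\bar R}{2},\qquad D\triangleq\frac{H-\bar R}{2\tau}$$

with $D\triangleq0$ if $\tau=0$. Then $H=S+\tau D$ and $\bar R=S-\tau D$. Since $\sigma_{\max}/\sigma_{\min}=(1+\tau)/(1-\tau)$, condition (9) reads

$$(1+\tau)H-(1-\tau)\bar R\ge0,\qquad(1+\tau)\bar R-(1-\tau)H\ge0$$

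It follows that $S+D\ge0$ and $S-D\ge0$.

For a self-adjoint operator $\mathcal T$, write $\mathcal T[X]\triangleq\langle X,\mathcal TX\rangle$. Then

$$\langle H,\mathcal T\bar R\rangle=\mathcal T[S]-\theta\,\mathcal T[D] \tag{14}$$

If $\mathcal T$ is also covariance-preserving, then both $\langle S+D,\mathcal T(S-D)\rangle$ and $\mathcal T[S+D]+\mathcal T[S-D]$ are non-negative. That is,

$$\mathcal T[S]-\mathcal T[D]\ge0,\qquad\mathcal T[S]+\mathcal T[D]\ge0 \tag{15}$$

Both $\mathcal G_{11}$ and $\mathcal G_{22}$ are covariance-preserving, and $\mathcal G_{22}\le\mathcal G_{11}$ by Lemma 1. Therefore

$$\langle H,\mathcal G_{22}\bar R\rangle\le(1+\theta)\,\mathcal G_{22}[S]\le(1+\theta)\,\mathcal G_{11}[S]\le\frac{1+\theta}{1-\theta}\langle H,\mathcal G_{11}\bar R\rangle$$

By (13), this proves (11).

Now let $0\le A_2\le A_1$, and define

$$\mathcal V\triangleq\mathcal G_{12}+\mathcal G_{21}-2\mathcal G_{22},\qquad\mathcal W\triangleq\mathcal G_{11}-\mathcal G_{12}-\mathcal G_{21}+\mathcal G_{22}$$

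We use two facts about these operators.

First, $(\mathcal K_{12}-\mathcal K_{22})X=(\bar A_1-\bar A_2)X\bar A_2$, so $\mathcal K_{12}\ge\mathcal K_{22}$. Likewise $\mathcal K_{21}\ge\mathcal K_{22}$. Lemma 1 then gives $\mathcal V\ge0$.

Second, Lemma 2 with $(c_1,c_2)=(1,t-1)$ shows that

$$\mathcal Z_t\triangleq\mathcal W+t\,\mathcal V+t^2\mathcal G_{22}$$

is covariance-preserving for every real $t$.

Let $\mathcal U\triangleq\mathcal W+\theta^2\mathcal G_{22}$. Then $\mathcal Z_{\pm\theta}=\mathcal U\pm\theta\mathcal V$ and $\mathcal G_{11}-(1-\theta^2)\mathcal G_{22}=\mathcal U+\mathcal V$. We claim that

$$\begin{aligned}\langle H,(\mathcal U+\mathcal V)\bar R\rangle={}&\frac{1-\theta}{2}\big(\mathcal Z_{-\theta}[S]+\mathcal Z_{-\theta}[D]\big)\\&+\frac{1+\theta}{2}\big(\mathcal Z_{\theta}[S]-\mathcal Z_{\theta}[D]\big)+(1-\theta^2)\,\mathcal V[S]\end{aligned} \tag{16}$$

Indeed, on the right-hand side $\mathcal U[S]$ and $\mathcal V[S]$ each have total coefficient $1$, while $\mathcal U[D]$ and $\mathcal V[D]$ each have total coefficient $-\theta$. This agrees with (14).

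The first two terms on the right of (16) are non-negative by (15), and the third is non-negative because $\mathcal V\ge0$. By (13), we conclude that $\mathcal E(A_1)\ge(1-\tau^4)\,\mathcal E(A_2)$. □

The proof uses only recursion (6), with $(\boldsymbol B_i,\boldsymbol s_i)$ i.i.d. and square-integrable, $\boldsymbol B_i$ symmetric and $\mathbb E\,\boldsymbol s_i=0$. It therefore also covers tracking. Suppose the parameter of a linear model follows a random walk with i.i.d. zero-mean increments of covariance $\Sigma$, independent of the features and the noise. Aggregation leaves a common increment unchanged, so (6) holds with $R$ replaced by $R+\mu^{-2}\mathbb 1\mathbb 1^{\mathsf T}\otimes\Sigma$. Theorem 1 applies with $\tau$ computed from this matrix.

For sharpness, we construct networks whose excess risk can be evaluated. Fix two data distributions, called types 1 and 2, that share a minimizer and satisfy (8). Take $N/2$ pairs of nodes, each pair containing one node of each type, with all nodes independent. Let $\Omega$ be a symmetric $2\times2$ matrix with non-negative entries and row sums at most one. Define

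$$\epsilon\triangleq N^{-1/4},\quad C\triangleq I_{N/2}\otimes\Omega,\quad r\triangleq(I-\epsilon C)\mathbb 1,\quad A(\Omega)\triangleq\epsilon C+\frac{rr^{\mathsf T}}{\mathbb 1^{\mathsf T}r} \tag{17}$$

This is a combination matrix with positive entries.

**Lemma 3.** *If $0\le\Omega'\le\Omega$, then $0\le A(\Omega')\le A(\Omega)$. Moreover, for every $\Omega$ as above, as $N\to\infty$,*

$$\mathcal E(A(\Omega))=\frac{\mu^2\phi(\Omega)}{2\sqrt N}+O\!\left(\frac1N\right),\qquad\phi(\Omega)\triangleq\sum_{k,\ell=1}^2\Omega_{k\ell}^2\,\mathrm{Tr}(H_kR_\ell) \tag{18}$$

*Proof.* Positive semi-definiteness is clear from (17). The ordering follows from

$$x^{\mathsf T}(I-A(\Omega))x=\min_{c\in\mathbb R}\,(x-c\mathbb 1)^{\mathsf T}(I-\epsilon C)(x-c\mathbb 1)$$

Write $A=A(\Omega)$, $\bar A=A\otimes I_M$ and $\mathcal KX=\bar AX\bar A$. The largest eigenvalue of $A$ is $1$, and by interlacing the others lie in $[-\epsilon,\epsilon]$. Hence $\mathrm{Tr}\,A^4\le2$. Since $0\le\mathcal KH\le\|H\|\bar A^2$, we get $\|\mathcal KH\|_F\le\sqrt{2M}\,\|H\|$, and similarly for $R$.

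By (8), $\|\mathcal F\|\le b$ for some $b<1$ that does not depend on $N$. The series (12) gives

$$\big|\langle H,(\mathcal G(\mathcal K)-\mathcal K)R\rangle\big|=\Big|\sum_{j\ge0}\langle\mathcal KH,\mathcal F(\mathcal K\mathcal F)^j\mathcal KR\rangle\Big|\le\frac{2M\|H\|\|R\|}{1-b}=O(1)$$

Finally, $R$ is block diagonal and $a_{k\ell}=\epsilon C_{k\ell}+O(1/N)$, so

$$\langle H,\mathcal KR\rangle=\sum_{k,\ell=1}^Na_{k\ell}^2\,\mathrm{Tr}(H_kR_\ell)=\frac N2\epsilon^2\phi(\Omega)+O(1)$$

Substituting into (13) proves (18). □

We will use the family

$$\Omega_t\triangleq\frac12\begin{bmatrix}1+t&1-t\\1-t&1+t\end{bmatrix},\qquad-1\le t\le1$$

For these matrices $A(\Omega_t)=\epsilon C+(1-\epsilon)\mathbb 1\mathbb 1^{\mathsf T}/N$. Decreasing $t$ strengthens the link inside each pair and changes no other link.

*Proof of Theorem 2.* Let $M=1$ and $\boldsymbol h_{k,i}=\pm\sqrt{H_k}$ with equal probability, where $H_1=(1+\tau)/\mu$ and $H_2=(1-\tau)/\mu$. Then (8) holds. Let the data follow a linear model with independent Gaussian noise of variances

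$$\sigma_1^2=\frac{1-\tau}{1+\tau},\qquad\sigma_2^2=\frac{1+\tau}{1-\tau}$$

Assumption 2 holds with the prescribed $\tau$, and $R_1=H_2$, $R_2=H_1$. Consequently,

$$\mu^2\phi(\Omega_t)=\frac{(1+t)^2(1-\tau^2)+(1-t)^2(1+\tau^2)}{2}=1-2\tau^2t+t^2$$

The matrices $A_1=A(\Omega_{\tau^2})$ and $A_2=A(\Omega_0)$ satisfy (3). By Lemma 3, $\mathcal E(A_2)/\mathcal E(A_1)\to1/(1-\tau^4)$ as $N\to\infty$.

The matrices $A_1=A(\Omega_1)$ and $A_2=A(\Omega_{-1})$ satisfy $A_2\le A_1$ and $A_1+A_2=2A(\Omega_0)\ge0$. For them, the ratio tends to $(1+\tau^2)/(1-\tau^2)$. □

We next pass to general strongly convex risks, using a standard linearization argument (see [5]). Replace (4) by

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\big(\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}(\boldsymbol w_{k,i-1})\big)$$

where the collections of zero-mean random functions $\{\boldsymbol v_{k,i}(\cdot)\}_{k=1}^N$ are i.i.d. over time.

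**Theorem 3 (General Risks).** *Let the $J_k$ share the minimizer $w^o$ and have $L$-Lipschitz Hessians with $0<\lambda_{\min}I\le\nabla^2J_k\le\lambda_{\max}I$. Suppose that*

$$\mathbb E\|\boldsymbol v_{k,i}(w^o)\|^4\le L^4,\qquad\mathbb E\|\boldsymbol v_{k,i}(w)-\boldsymbol v_{k,i}(w^o)\|^4\le L^4\|w-w^o\|^4$$

*Let (9) hold for $H=\mathrm{diag}\{\nabla^2J_k(w^o)\}$ and the covariance $R$ of $\mathrm{col}\{\boldsymbol v_{k,i}(w^o)\}$. Then there are $\mu_0,c>0$, depending only on $\lambda_{\min},\lambda_{\max},L$, such that for all $\mu\le\mu_0$, all $N$ and all $0\le A_2\le A_1$,*

$$(1-\tau^4)\limsup_{i\to\infty}\mathbb E\,\boldsymbol{ER}^{(2)}(i)\le\liminf_{i\to\infty}\mathbb E\,\boldsymbol{ER}^{(1)}(i)+c\,\mu^{3/2} \tag{19}$$

*where $\boldsymbol{ER}^{(p)}$ is the excess risk of network $p$.*

*Proof.* Fix either network. Let $\boldsymbol z_i$ solve (6) with $B_i=I-\mu H$, $\boldsymbol s_i=-\mathrm{col}\{\boldsymbol v_{k,i}(w^o)\}$ and $z_0=x_0$. Put

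$$m_i\triangleq\max_k\mathbb E\|\boldsymbol x_{k,i}\|^4,\qquad d_i\triangleq\max_k\mathbb E\|\boldsymbol x_{k,i}-\boldsymbol z_{k,i}\|^2$$

By Jensen's inequality, aggregation does not increase such maxima. Below, $\mu$ is small and $c$ may change from line to line.

An exact gradient step contracts the error by the factor $1-\mu\lambda_{\min}$. For zero-mean $\boldsymbol b$, we also have $\mathbb E\|a+\boldsymbol b\|^4\le\|a\|^4+8\|a\|^2\mathbb E\|\boldsymbol b\|^2+3\mathbb E\|\boldsymbol b\|^4$. Hence

$$m_i\le\big[(1-\mu\lambda_{\min})^4+c\mu^2\big]m_{i-1}+c\mu^2\sqrt{m_{i-1}}+c\mu^4\le(1-\mu\lambda_{\min})m_{i-1}+c\mu^3$$

so $\limsup m_i\le c\mu^2$.

The gradient differs from its linearization by at most $L\|\boldsymbol x_{k,i-1}\|^2/2$, and the difference of the two noise terms has zero conditional mean. Therefore

$$d_i\le(1-\mu\lambda_{\min})d_{i-1}+c\mu\,m_{i-1}+c\mu^2\sqrt{m_{i-1}}$$

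so $\limsup d_i\le c\mu^2$.

Taylor's theorem now gives

$$\mathbb E\Big|\boldsymbol{ER}(i)-\frac{\boldsymbol z_i^{\mathsf T}H\boldsymbol z_i}{2N}\Big|\le c\big(m_i^{3/4}+m_i^{1/4}d_i^{1/2}+d_i\big)$$

The limit superior of the right-hand side is at most $c\mu^{3/2}$. Applying the proof of Theorem 1 to the two processes $\boldsymbol z_i$ yields (19). □

Because (19) is uniform in the combination matrices, it applies to link weights of order $\mu$, where the topology affects the leading $O(\mu)$ term of the excess risk.

## 5 Application to Ensemble Learning

We now return to the square loss and the expert problem of [1]. The label is $\boldsymbol y_k(i)\in\{\pm1\}$, the vector $\boldsymbol h_{k,i}\in\{\pm1\}^M$ holds the votes of $M$ experts, and $w$ holds their weights. The nodes have independent data. The experts may be correlated, and their behavior may differ across nodes as long as $w^o$ is common. Since $\|\boldsymbol h_{k,i}\|^2=M$, condition (8) becomes $\mu<2/M$.

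The experiment in [1] uses two experts. This case turns out to be special.

**Theorem 4 (Two versus Three Experts).** *Fix $0<\mu<2/M$.*

*(a) If $M=2$ and $-A_1\le A_2\le A_1$, then $\mathcal E(A_2)\le\mathcal E(A_1)$ for all such data.*

*(b) If $M=3$, then strengthening links can strictly increase $\mathcal E$, even under (3). Moreover, $\mathcal E(A_2)/\mathcal E(A_1)$ is unbounded over all such data and all connected networks satisfying (3).*

*Proof.* (a) Use the orthonormal basis $[1,\pm1]^{\mathsf T}/\sqrt2$. In this basis, every vote vector has one coordinate equal to zero and the other equal to $\pm\sqrt2$. Alg. 1 therefore splits into two scalar diffusion recursions. Each $H_k$ is diagonal, so the excess risk is the sum of the two scalar excess risks.

Consider one coordinate at any node. Let $\boldsymbol g\in\{0,\pm\sqrt2\}$ be its feature and $\omega$ the corresponding coordinate of $w^o$. Optimality gives $\mathbb E\,\boldsymbol g\boldsymbol y=\omega\,\mathbb E\,\boldsymbol g^2$. Using $\boldsymbol g^3=2\boldsymbol g$ and $\boldsymbol y^2=1$, we obtain

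$$\mathbb E\,\boldsymbol g^2(\boldsymbol y-\omega\boldsymbol g)^2=\mathbb E\,\boldsymbol g^2-4\omega\,\mathbb E\,\boldsymbol g\boldsymbol y+2\omega^2\,\mathbb E\,\boldsymbol g^2=(1-2\omega^2)\,\mathbb E\,\boldsymbol g^2$$

The factor $1-2\omega^2$ is the same at all nodes. The scalar problem satisfies (8) because $\mu<1$. If the factor vanishes, this coordinate contributes nothing to the steady-state excess risk of either network. Otherwise, (11) applies with $\tau=0$.

(b) For $0<q\le1/10$, let the label be uniform. Independently of it, let

- all three experts be wrong with probability $q$;
- exactly one uniformly chosen expert be wrong with probability $9q$;
- all three be right otherwise.

At $w=\mathbb 1/3$, the residual $1-\boldsymbol y\boldsymbol h^{\mathsf T}w$ equals $2$, $2/3$ and $0$ in these three cases. Hence

$$\mathbb E\,\boldsymbol h(\boldsymbol y-\boldsymbol h^{\mathsf T}w)=-2q\mathbb 1+2q\mathbb 1=0$$

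so $w^o=\mathbb 1/3$ for every $q$.

Let type $k$ use the parameter $q_k$. Then $H_k$ has diagonal entries $1$ and off-diagonal entries $1-12q_k$, and it is positive definite. The matrix $R_k$ has diagonal entries $8q_k$ and off-diagonal entries $8q_k/3$. It follows that

$$\mathrm{Tr}(H_kR_\ell)=q_\ell\,(40-192q_k)\in[20q_\ell,\,40q_\ell] \tag{20}$$

For $q_1\ne q_2$, this gives

$$\frac{d}{dt}\phi(\Omega_t)\Big|_{t=0}=\frac12\mathrm{Tr}\big((H_1-H_2)(R_1-R_2)\big)=-96\,(q_1-q_2)^2<0$$

Thus $\phi(\Omega_0)>\phi(\Omega_t)$ for small $t>0$. By Lemma 3, strengthening the links from $A(\Omega_t)$ to $A(\Omega_0)$ increases $\mathcal E$ once $N$ is large.

For the last claim, take $0<\delta<1$, $q_1=1/10$, $q_2=\delta^4/10$, and

$$\Omega=\frac12\begin{bmatrix}\delta^2&0\\0&1\end{bmatrix},\qquad\Omega'=\frac14\begin{bmatrix}\delta^2&\delta\\\delta&1\end{bmatrix}$$

Both $\Omega'$ and $\Omega-\Omega'$ are positive semi-definite, so $A_1=A(\Omega)$ and $A_2=A(\Omega')$ satisfy (3). By (20), $0<\phi(\Omega)\le2\delta^4$ and $\phi(\Omega')\ge\delta^2/8$. Lemma 3 then yields

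$$\lim_{N\to\infty}\frac{\mathcal E(A_2)}{\mathcal E(A_1)}\ge\frac{1}{16\,\delta^2}$$

which is unbounded as $\delta\to0$. □

## References

[1] Z. J. Towfic, J. Chen, and A. H. Sayed. Distributed learning via diffusion adaptation with application to ensemble learning. In *Proc. ESANN*, Bruges, Belgium, 2012.

[2] F. S. Cattivelli and A. H. Sayed. Diffusion LMS strategies for distributed estimation. *IEEE Transactions on Signal Processing*, 58(3):1035–1048, 2010.

[3] Z. J. Towfic, J. Chen, and A. H. Sayed. On distributed online classification in the midst of concept drifts. arXiv:1301.0047, 2013.

[4] S.-Y. Tu and A. H. Sayed. Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks. arXiv:1205.3993, 2012.

[5] J. Chen and A. H. Sayed. On the learning behavior of adaptive networks, Part II: Performance analysis. arXiv:1312.7580, 2013.

[6] L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

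[7] T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093, 2022.

[8] Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[9] A. H. Sayed, S.-Y. Tu, and J. Chen. Online learning and adaptation over networks: More information is not necessarily better. In *Proc. Information Theory and Applications Workshop*, 2013.

[10] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[11] P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 60(3):607–612, 1973.

[12] G. Lindmark and C. Altafini. Investigating the effect of edge modifications on networked control systems. arXiv:2007.13713, 2020.

[13] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12:258–268, 1968.

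[14] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[15] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *Proc. NIPS*, 2013.
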